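# The Value of a Map: Optimal Pricing for Peer-to-Peer Sharing with Observable Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In pricing models of infrastructure sharing, the coverage provided by $m$ users is often replaced by its mean $1-\rho^m$ before prices are optimized. We ask what this averaging costs a platform that can see what each of its $n$ users covers (the *map*) but not what they are willing to pay. Valuations are i.i.d. uniform. Users' footprints are i.i.d. sets of equal size that cover every point equally often.

At any fixed user density at which a uniform price is profitable, we prove that it loses a fraction $\Theta(\omega)$ of the optimal profit, up to $O(1/n)$. Here $\omega$ is a normalized second moment of the overlap of two footprints. Uniform pricing is therefore asymptotically optimal for file sharing with large caches but not for WiFi sharing, although both have mean coverage $1-\rho^m$.

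We then take footprints to be balls on a torus. As the density grows, the optimal mechanism recovers all of the profit that uniform pricing loses to incomplete coverage in dimension one, an explicit fraction in dimension two, and none in higher dimensions. Finally, when the cost per user is $1-\varepsilon$, the map lowers the density needed for profitability from about $\varepsilon^{-1}\log(1/\varepsilon)$ to $\Theta(1/\varepsilon)$. Knowing every valuation, without the map, only halves it.

## 1 Introduction

A WiFi sharing platform such as FON sells access to the area covered by its members' routers. A file sharing platform sells access to the files in its members' caches. In both, a user who covers something new is worth more to the platform than one who duplicates a neighbour. The platform can usually tell them apart, since addresses and cache contents are easier to observe than valuations. Should its pricing use this knowledge?

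Li, Courcoubetis, Duan and Weber [1] model WiFi sharing by randomly placed discs and compute the mean coverage $1-\rho^m$. For this law and a fixed radius, they show that one price is asymptotically optimal and that complete information about valuations doubles the profit. They call the latter ratio the price of information. Their platform averages over locations first and optimizes afterwards. Coverage is also an aggregate quantity in the file sharing model of [2] and the community network model of [3]. Meisner and Pillath [4] find the optimal mechanism for general network effects that depend only on the number of users, and obtain a posted price in large markets when these effects converge. Individual differences appear in the WiFi contracts of [5] and the approximately optimal auctions on social graphs of [6]. Algorithms for random coverage instances, without incentives, are analysed in [7, 8]. To our knowledge, the profit lost by averaging out the map has not been studied.

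For i.i.d. uniform valuations, we obtain the following results.

- **A sharp criterion for uniform pricing (Section 3).** Fix a density at which a uniform price is profitable. For every footprint law in our model, its loss against the optimal mechanism has order $\omega n$, up to an additive constant. It is thus asymptotically optimal if and only if the overlap index $\omega$ tends to zero.
- **A critical dimension (Section 4).** For dense balls, including the fixed-radius regime of [1], we find the exact fraction of the coverage loss that the optimal mechanism recovers. It lies strictly between 0 and 1 only in the plane, and a uniform price followed by local auctions attains it. Mechanisms without the map, and posted prices with it, recover a vanishing fraction.
- **A smaller critical mass (Section 5).** For balls and thin margins, there is a range of densities in which the optimal mechanism earns almost the full-coverage profit. In the same range, a platform that knows all valuations but no locations earns $o(n)$.

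## 2 System Model

### 2.1 Footprints and Utilities

The service region is a probability space, with measure written $|\cdot|$. The users $N=\{1,\dots,n\}$ have i.i.d., jointly measurable random footprints $A_1,\dots,A_n$ such that
$$|A_i|=a,\qquad P(x\in A_i)=a\quad\text{for every point }x.$$
The list of footprints is the *map*. We put $\rho=1-a$ and call $\mu=na$ the *density*. A set $S$ of $\#S$ members provides coverage
$$\phi(S)=\Big|\bigcup_{i\in S}A_i\Big|.$$
If $S$ is chosen without the map, then $E\phi(S)=1-\rho^{\#S}$, which is the bounded utility model of [1].

Footprint laws with the same mean coverage can differ in their *overlap index*
$$\omega=\frac{E|A_1\cap A_2|^2}{a^3}.$$
Since $E|A_1\cap A_2|=a^2$, we have $a\le\omega\le1$. There are two main examples.

- *WiFi sharing.* Footprints are closed balls of radius $r\le1/10$ with uniform centres on the unit torus of dimension $d$. By scaling, $\omega$ is a positive constant depending only on $d$.
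- *File sharing.* Each user holds $k$ of $M$ files, chosen uniformly. Then $a=k/M$, and the hypergeometric variance gives $\omega=a+\frac{(1-a)^2M}{k(M-1)}$.

Member $i$ obtains $\theta_i\phi(S)$ minus his payment, and each member costs the platform $c\in[0,1)$. As in the asymptotic theorems of [1], the $\theta_i$ are i.i.d. uniform on $[0,1]$. They are independent of the map. We write
$$u_i=1-\theta_i,\qquad g_i=1-2u_i,\qquad g(S)=\sum_{i\in S}g_i,\qquad R(q)=q(1-q).$$
We call $u_i$ the *rank* of user $i$. His virtual valuation is $g_i$, and $E[g_i\mathbf 1\{u_i\le q\}]=R(q)$.

### 2.2 Pricing Schemes

We compare six maximal expected profits.

| | Without the map | With the map |
|---|---|---|
| Posted prices | $\Pi_U$ (one price) | $\Pi_P$ (one price per user) |
| Optimal mechanism | $\Pi_D$ | $\Pi_M$ |
| Valuations known | $\Pi_B$ | $\Pi_C$ |

The left column is the setting of [1], where nobody conditions on the map. Mechanisms are Bayesian incentive compatible and interim individually rational. When valuations are known, members pay their full utility.

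A posted price charges user $i$ the amount $1-q_i$ per unit of coverage, so he joins when $u_i\le q_i$. The flat fee of [1] that induces the same threshold earns the same expected profit. Thus
$$\Pi_U=n\max_{q\in[0,1]}\Big[\big(1-\rho(1-aq)^{n-1}\big)R(q)-cq\Big].\tag{1}$$

Myerson's lemma [9] applies to the allocations $x_i=\phi(S)\mathbf 1\{i\in S\}$. It says that the expected payment of user $i$ is at most $E[g_ix_i]$. It also says that any allocation with $x_i$ nondecreasing in $\theta_i$ can be implemented in dominant strategies with equality. Define
$$W(S)=\phi(S)g(S)-c\,\#S.$$
A maximizer of $W$ is monotone: comparing the optimal sets at $g_i$ and $g_i'$ gives $(g_i-g_i')(x_i-x_i')\ge0$. The same holds with $\phi$ replaced by its mean. This yields the following standard formulas.

**Lemma 1.** *Posted prices that attract the set $S$ earn $EW(S)$. Moreover,*
$$\Pi_M=E\max_S W(S),\qquad \Pi_D=E\max_S\big[(1-\rho^{\#S})g(S)-c\,\#S\big].$$

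For a threshold $q$, let $S_q=\{i:u_i\le q\}$. We measure the departure of a set $S$ from $S_q$ by
$$\ell(S)=\sum_{i\in S\triangle S_q}|u_i-q|=\sum_{i\in S}(u_i-q)+\sum_{i}(q-u_i)^+.\tag{2}$$

## 3 Optimal Pricing at Fixed Density

In this section $\mu$ is fixed, so coverage stays incomplete as the market grows. By (1), $\Pi_U=nv+O(1)$, where
$$v=\max_{q\in[0,1]}\big[(1-e^{-\mu q})R(q)-cq\big].\tag{3}$$

### 3.1 Coverage under User Selection

A platform with the map can search all $2^n$ sets for one with unusually high coverage. The next result bounds what it can find.

**Proposition 2.** *Fix $\mu>0$, $q\in(0,1)$ and $\delta>0$. Let $T$ be the tangent to $s\mapsto1-e^{-\mu s}$ at $q$. For every footprint law with $a=\mu/n$, there is a random variable $\Gamma\ge0$ such that*
$$\phi(S)\le T(\#S/n)+a\delta\,\ell(S)+a\Gamma\quad\text{for all }S\subseteq N,\tag{4}$$
*and $E\Gamma\le C\omega n$, where $C$ depends only on $\mu,q,\delta$.*

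Appendix A has the proof. It counts only those sets that cannot be improved by adding or removing one user. The count can be controlled because of diminishing returns: where members are unusually dense, the incentive to admit another is unusually weak.

### 3.2 Uniform Pricing as an Approximation

**Theorem 3.** *Fix $\mu$ and $c$ with $v>0$. There are constants $C$ and $n_0$, depending only on $\mu$ and $c$, such that for all $n\ge n_0$ and every footprint law with $a=\mu/n$,*
$$\frac{\omega n}{C}-C\ \le\ \Pi_M-\Pi_U\ \le\ C\omega n,\qquad 0\le\Pi_D-\Pi_U\le C.$$
*In particular, along any sequence of such laws, $\Pi_U/\Pi_M\to1$ if and only if $\omega\to0$.*

Appendix B has the proof. Mean coverage therefore does not decide whether one price is enough. In file sharing the relative loss has order $1/k$, up to $O(1/n)$. In WiFi sharing it stays bounded away from zero, and so does the relative loss of the optimal mechanism of [1].

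The condition $\omega\to0$ resembles the sum-of-squares condition under which Basak and Mukherjee [10] justify the mean-field approximation for Potts models. Here the interactions have all orders, the condition is also necessary, and the error is determined up to constants.

## 4 Optimal Pricing for Dense WiFi Sharing

Now footprints are balls and $\mu\to\infty$. With guaranteed full coverage, the optimal threshold and profit would be
$$q=\frac{1-c}{2},\qquad \Pi_0=nq^2.$$
A uniform price with this threshold earns $\Pi_0-L_0$, where
$$L_0=n\Lambda(1-qa)^n,\qquad \Lambda=\frac{\rho R(q)}{1-qa}.$$
Since $L_0=o(\Pi_0)$, uniform pricing is optimal to first order, in agreement with [1]. We determine how much of the coverage loss $L_0$ can be avoided.

### 4.1 A Patching Scheme

Let $V$ be the region left uncovered by $S_q$. A *spot* is a nonempty set $H\subseteq V$ of diameter at most $r$ whose distance from $V\setminus H$ exceeds $2r$. The scheme has three steps.

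1. Admit $S_q$.
2. For each spot $H$, take the highest-valuation user whose ball contains $H$, if there is one. Admit him if $c-g_i<n\Lambda|H|$.
3. Charge each member the final coverage times the lowest valuation at which he would have been admitted.

Step 2 is a second-price auction whose reserve falls with the size of the spot.

### 4.2 Recovery of the Coverage Loss

Let $s_1,s_2,\dots$ be a Poisson process of rate $d$ on $(0,\infty)$, and let $w_1,w_2,\dots$ be independent uniform unit vectors in $\mathbb R^d$. The polytope
$$Z=\{\xi:\xi\cdot w_j\le s_j\text{ for all }j\}$$
is the zero cell of a Poisson hyperplane tessellation, and is almost surely bounded. Put $\zeta_d=\operatorname{vol}(Z)/\beta_d$, where $\beta_d$ is the volume of the unit ball. Hall [11] showed that uncovered regions in dense random coverings are approximated by cells of such tessellations.

**Theorem 4.** *Fix $d$ and $c$, and let footprints be balls. Suppose $\mu\to\infty$ and $\rho\to\rho_\infty$; the radius may be fixed. Then*
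$$\Pi_0-\Pi_U\ \sim\ \Pi_0-\Pi_D\ \sim\ \Pi_0-\Pi_P\ \sim\ L_0,$$
*whereas*
$$\frac{\Pi_0-\Pi_M}{L_0}\to\kappa=\begin{cases}0,&d=1,\\[2pt] E\dfrac{1-e^{-\alpha\zeta_2}}{\alpha\zeta_2},&d=2,\\[6pt] 1,&d\ge3,\end{cases}\qquad \alpha=\frac{\rho_\infty(1+c)}{2(1-c)}.$$
*The patching scheme is truthful in dominant strategies and attains the same limit $\kappa$.*

Appendix C has the proof. The role of the dimension comes from two scales. A spot has volume of order $a\mu^{-d}$, so covering it is worth about $\mu^{1-d}$. About $\mu$ users could cover it, so the necessary discount has order $1/\mu$. These scales agree exactly when $d=2$.

In the plane, $Z$ is the area-weighted version of the typical cell, whose mean area here is $\pi$ [12]. Jensen's inequality under the law of the typical cell gives $\kappa\le(1-e^{-\alpha})/\alpha$. For $\rho_\infty=1$, patching thus recovers at least 21% of the coverage loss when $c=0$, and at least 48% when $c=1/2$.

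### 4.3 Price of Information

The limiting price of information remains 2, but the map changes its leading correction when $d\le2$.

**Corollary 5.** *Under the assumptions of Theorem 4,*
$$\frac{\Pi_B}{\Pi_D}=2+(2+o(1))\frac{L_0}{\Pi_0},\qquad \frac{\Pi_C}{\Pi_M}=2+(2\kappa+o(1))\frac{L_0}{\Pi_0}.$$

Indeed, $\Pi_B\le\Pi_C\le nE(\theta_1-c)^+=2\Pi_0$. Admitting all users with $\theta_i\ge c$ gives $\Pi_B\ge2\Pi_0-n(1-2qa)^n=2\Pi_0-o(L_0)$. The corollary now follows from Theorem 4.

## 5 Pricing with Thin Margins

Suppose $c=1-\varepsilon$, so that few users can pay for their own equipment. For each scheme $X$ in Section 2.2, define its *critical density*
$$\mu_X=\inf\Big\{\mu:\ \limsup_{n\to\infty}\Pi_X/n>0\text{ when }a=\mu/n\Big\}.$$

**Theorem 6.** *Let footprints be balls in a fixed dimension $d$, and put $K_d=\beta_d(2\sqrt d)^d$. As $\varepsilon\to0$,*
$$\mu_U=\mu_D\sim\mu_P\sim\frac1\varepsilon\log\frac1\varepsilon,\qquad \mu_B\sim\frac1{2\varepsilon}\log\frac1\varepsilon,\qquad \frac{1-\varepsilon}{\varepsilon}\le\mu_M\le\frac{4K_d}{\varepsilon}.$$
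*Moreover, for every $n$,*
$$\Pi_M\ge\Big(1-\frac{12K_d^2}{(\mu\varepsilon)^2}\Big)\Pi_0.\tag{5}$$

Appendix D has the proof. A profitable platform must cover all but an $\varepsilon$ fraction of the region. Randomly placed members achieve this only by covering a typical point about $\log(1/\varepsilon)$ times, as in the coupon collector's problem. Avoiding this redundancy takes both the map and the users' reports. Posted prices based on the map alone do not remove the logarithm.

## 6 Conclusion

With uniform valuations and a fixed profitable density, the overlap index determines the value of the map up to constants. For balls, the map also removes part of the coverage loss of dense planar networks, and it lowers the critical density by an unbounded factor as margins vanish. We have not optimized the constants in Theorem 3 or determined the leading constant of $\mu_M$. Other valuation distributions remain to be treated.

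## Appendix A. Proof of Proposition 2

For a finite multiset $\eta$ of footprints, let $N_x=N_x(\eta)$ count those that contain $x$. We write $E_A$ for expectation over a fresh footprint $A$, and $\mathrm{Po}(s)$ for a Poisson variable of mean $s$. The proof rests on an exponential moment bound.

**Lemma 7.** *Let $\psi:\mathbb Z_+\to\mathbb R$ be $K$-Lipschitz, with $E\psi(\mathrm{Po}(s))\le0$ for all $s>0$. Put $\Psi(\eta)=a^{-1}\int\psi(N_x)\,dx$. If $\eta$ consists of $\mathrm{Po}(m)$ i.i.d. footprints, then*
$$\log Ee^{\Psi(\eta)}\le2K^2e^{2K}m^2a\,\omega.$$

*Proof.* For $t\in[0,1]$, let $E_t$ denote expectation under the law of $\eta$ tilted by $e^{t\Psi}$. Then $\log Ee^\Psi=\int_0^1E_t\Psi\,dt$, so it suffices to bound $E_t\Psi$.

Adding a footprint $A$ multiplies the weight of $\eta$ by
$$k(A,\eta)=\exp\Big(\frac ta\int_A[\psi(N_y+1)-\psi(N_y)]\,dy\Big)\le e^K.$$
The Mecke formula [13] therefore gives, for integrable $h$,
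$$E_t\sum_{A\in\eta}h(A,\eta-A)=m\,E_tE_A[h(A,\eta)k(A,\eta)].\tag{6}$$

Fix $x$, and obtain $\eta^x$ from $\eta$ by deleting all footprints that contain $x$. Counts change only on the deleted footprints, so
$$|k(A,\eta)-k(A,\eta^x)|\le\frac{2Ke^K}{a}\sum_{B\in\eta:\,x\in B}|A\cap B|.\tag{7}$$
Define the random intensity $s=mE_A[\mathbf 1\{x\in A\}k(A,\eta^x)]$.

We use the Stein–Chen equation with its standard bound [14]. For each $s>0$ there is a function $f_s$ with $|f_s|\le K$ and
$$\psi(j)-E\psi(\mathrm{Po}(s))=jf_s(j-1)-sf_s(j).$$
Explicitly, $f_s(j)=\int_0^\infty e^{-y}E[\psi(Q_y+1)-\psi(Q_y)]\,dy$, where $Q$ starts at $j$ and has immigration rate $s$ and unit death rate per individual.

Adding a footprint that contains $x$ leaves $s$ unchanged. The hypothesis on $\psi$ and (6) thus give
$$\begin{aligned}E_t\psi(N_x)&\le E_t[N_xf_s(N_x-1)-sf_s(N_x)]\\&=mE_tE_A\big[\mathbf 1\{x\in A\}f_s(N_x)\big(k(A,\eta)-k(A,\eta^x)\big)\big].\end{aligned}$$
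Apply (7), and then apply (6) to the sum over $B$:
$$E_t\psi(N_x)\le\frac{2K^2e^{2K}m^2}{a}E\big[\mathbf 1\{x\in A_1\cap A_2\}\,|A_1\cap A_2|\big].$$
The last expectation integrates over $x$ to $a^3\omega$. Dividing by $a$ finishes the proof. ∎

*Proof of Proposition 2.* Put $\lambda=\mu q$ and $b=e^{-\lambda}$. Define
$$\psi_1(j)=b-\mathbf 1\{j=0\}-b(j-\lambda),\qquad \psi_2(j)=\mathbf 1\{j=1\}-\lambda\mathbf 1\{j=0\}-b(j-\lambda).$$
Both are Lipschitz, and
$$E\psi_1(\mathrm{Po}(s))=b-e^{-s}-b(s-\lambda)\le0,\qquad E\psi_2(\mathrm{Po}(s))=(s-\lambda)(e^{-s}-e^{-\lambda})\le0.$$
Let $\Psi_1,\Psi_2$ be the corresponding functionals. Identifying a set of users with its footprints, we have $a\Psi_1(S)=\phi(S)-T(\#S/n)$. So (4) holds with
$$\Gamma=\max_{S\subseteq N}[\Psi_1(S)-\delta\ell(S)]^+.$$

*Enlarging the population.* Take a Poisson population whose ranks have intensity $n$ on $[0,1+1/\delta]$, with i.i.d. footprints. Let $\mathcal E$ be the event that exactly $n$ ranks lie in $[0,1]$. Stirling's formula gives $P(\mathcal E)\ge1/(e\sqrt n)$. Given $\mathcal E$, these $n$ users have the original law. Allowing the other users to be selected can only increase the maximum defining $\Gamma$.

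Write
$$Y(A,\eta)=\frac1a\Big|A\setminus\bigcup_{B\in\eta}B\Big|,\qquad z(A,\eta)=q+\frac{Y(A,\eta)-b}{\delta}\le1+\frac1\delta.$$
By (2), adding user $i$ to $S$ changes $\Psi_1-\delta\ell$ by $\delta(z(A_i,S)-u_i)$. A maximizer in the enlarged population is therefore *stable*, meaning that
$$u_i\le z(A_i,S-i)\ \text{ for }i\in S,\qquad u_i\ge z(A_i,S)\ \text{ for }i\notin S.$$
Since $\ell\ge0$, on $\mathcal E$ we have
$$e^\Gamma\le1+\Sigma,\qquad \Sigma=\sum_{S\text{ stable}}e^{\Psi_1(S)}.$$

*Counting stable sets.* We compute a first moment over local optima, an idea familiar from spin glasses [15], using the multivariate Mecke formula [13]. Fix the footprints $\eta=(A_1,\dots,A_m)$ of a candidate set. There are three factors.

- Integrating over its members' ranks gives $\prod_iz(A_i,\eta-A_i)^+$.
- The remaining population must avoid $\{(A,u):u<z(A,\eta)\}$. This has probability $\exp(-nE_Az(A,\eta)^+)\le\exp(-nE_Az(A,\eta))$.
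- Given this avoidance, the number of remaining ranks in $[0,1]$ is Poisson. On $\mathcal E$ it must equal a prescribed integer that is at least $n-m$. A Poisson variable takes a value $j\ge1$ with probability at most $j^{-1/2}$, so this factor is at most $p_m=\max(1,n-m)^{-1/2}$.

Hence
$$E[\Sigma\mathbf 1_{\mathcal E}]\le\sum_{m\ge0}\frac{n^m}{m!}\,p_m\,E\Big[e^{\Psi_1(\eta)-nE_Az(A,\eta)}\prod_{i=1}^mz(A_i,\eta-A_i)^+\Big].$$

Now $\sum_iY(A_i,\eta-A_i)=|\{N_x=1\}|/a$ and $E_AY(A,\eta)=|\{N_x=0\}|$. Since $nq=\lambda/a$, these identities give
$$\sum_i\big(Y(A_i,\eta-A_i)-b\big)-nq\big(E_AY(A,\eta)-b\big)=\Psi_2(\eta).$$
Using $z^+\le q\,e^{(z-q)/q}$, we obtain
$$E[\Sigma\mathbf 1_{\mathcal E}]\le E\big[p_M\,e^{\Psi_1(\eta)+\Psi_2(\eta)/(\delta q)}\big],$$
where $\eta$ now consists of $M\sim\mathrm{Po}(nq)$ footprints.

Splitting at $M=(1+q)n/2$ and applying Chebyshev's inequality gives $nEp_M^2\le6/(1-q)^2$. Apply Cauchy–Schwarz, and then Lemma 7 with $\psi=2\psi_1+2\psi_2/(\delta q)$. As $(nq)^2a\le\mu n$, the result is
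$$E[\Sigma\mid\mathcal E]\le C'e^{C'\omega n},\qquad C'=C'(\mu,q,\delta).$$
Jensen's inequality now gives $E\Gamma\le\log(1+C'e^{C'\omega n})$. This is at most $C\omega n$, because $\omega n\ge\mu$. ∎

## Appendix B. Proof of Theorem 3

Constants here depend only on $\mu$ and $c$. Let $q$ attain (3). Since $v>0$, we have $0<q<1$. Write $R=R(q)$, $\Phi=1-e^{-\mu q}$ and $\Phi'=\mu e^{-\mu q}$. The first-order condition gives
$$\Phi'R+\Phi(1-2q)=c,\qquad v=q^2\big(\Phi-\Phi'(1-q)\big).\tag{8}$$

**Upper bounds.** Strict concavity gives $T(0)>0$, and (8) gives $T(0)-\Phi'(1-2q)=v/q^2>0$. Choose $\delta>0$ so that
$$\tau:=T(0)-\mu\delta/2>\max\{0,\Phi'(1-2q)\}.$$

Let $S$ maximize $W$, and put $\Delta=\#S/n-q$. Since $W(S)\ge0$, we have $0\le g(S)\le n$. By (2),
$$g(S)=nR+\xi+(1-2q)n\Delta-2\ell(S),\qquad \xi=2\sum_i(q-u_i)^+-nq^2.$$
Here $E\xi=0$ and $E\xi^2\le n$. Multiply (4) by $g(S)$, and use (8) and $T(\#S/n)\ge T(0)$. This gives
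$$W(S)\le nv+\Phi\xi+\Phi'\Delta\xi+\Phi'(1-2q)n\Delta^2-2\tau\ell(S)+\mu\Gamma.\tag{9}$$

Let $D=\sup_{z\in[0,1]}|\#S_z-nz|$. The Dvoretzky–Kiefer–Wolfowitz inequality $P(D>t)\le2e^{-2t^2/n}$ [16] gives $ED^2\le n$. For $0<t<|\Delta|$, at least $n(|\Delta|-t)-D$ users of $S\triangle S_q$ have $|u_i-q|\ge t$. Integrating over $t$ yields
$$2\ell(S)\ge n\Delta^2-2D|\Delta|.$$
Insert this into (9). The coefficient of $n\Delta^2$ is then negative, so maximizing over $\Delta$ gives
$$W(S)\le nv+\Phi\xi+C(\xi^2+D^2)/n+\mu\Gamma.$$
By Proposition 2, $\Pi_M\le nv+O(1)+O(\omega n)$. Since $\Pi_U=nv+O(1)$ and $\omega n\ge\mu$, the upper bound on $\Pi_M-\Pi_U$ follows.

For $m\le n$ we have $1-\rho^m\le1-e^{-am}+ma^2/2\le T(m/n)+a\mu/2$. The same argument with $\Gamma=\mu/2$ therefore gives $\Pi_D\le nv+O(1)$. Also $\Pi_D\ge\Pi_U$, since a uniform price is a mechanism.

**Lower bound.** Split the users into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first group, admit the set $I$ of users with $u_i\le q$. Let $V$ be the region that $I$ leaves uncovered, and condition on the first group. Define
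$$F(A)=\frac{|A\cap V|}{a}-|V|,\qquad \sigma^2=E_AF(A)^2,\qquad f(x)=E_A[F(A)\mid x\in A].$$
Then $|F|\le1$ and $E_AF=0$. Fubini's theorem and Jensen's inequality give
$$\int_Vf=\sigma^2,\qquad \int f^2\le\sigma^2.$$

Fix $0\le t\le\min(q,1-q)$, and admit user $j$ of the second group when $u_j\le q+tF(A_j)$. Call the whole admitted set $S^t$, and let $\bar\phi_t$ be its conditional mean coverage. Then
$$1-\bar\phi_t=\int_V(1-aq-atf(x))^{n_2}\,dx.$$
Taylor's formula gives
$$\bar\phi_t-\bar\phi_0\ge n_2a(1-aq)^{n_2-1}t\sigma^2-\tfrac12\mu^2t^2\sigma^2\ge c_1t\sigma^2$$
for a constant $c_1>0$, provided $n$ is large and $t$ is below a constant.

Each user of the second group is admitted with conditional probability $q$, and contributes $R-t^2\sigma^2$ in expectation to $g(S^t)$. These users are conditionally independent, and deleting one changes coverage by at most $a$. So, up to an error of at most $2\mu$, the conditional mean of $W(S^t)$ is
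$$\bar\phi_t\big(g(I)+n_2R-n_2t^2\sigma^2\big)-c(\#I+n_2q).$$
Chebyshev's inequality gives $P(g(I)<0)=O(1/n)$, so $E[(\bar\phi_t-\bar\phi_0)g(I)]\ge-O(1)$. For a small constant $0<t\le c_1R/2$, it follows that
$$\Pi_M\ge EW(S^t)\ge EW(S^0)+\tfrac12c_1Rt\,n_2E\sigma^2-O(1).\tag{10}$$
Here $EW(S^0)=nv+O(1)=\Pi_U+O(1)$.

It remains to bound $E\sigma^2$. Let $p=p(x,y)=P(x,y\in A_1)$, so that $\iint p=a^2$ and $\iint p^2=a^3\omega$. We have $P(x,y\in V)=G(p)$, where $G(p)=(1-2aq+qp)^{n_1}$. For large $n$, $G'$ is positive and increasing on $[0,a]$. Hence
$$\begin{aligned}E\sigma^2&=a^{-2}\iint(p-a^2)\big(G(p)-G(a^2)\big)\\&\ge a^{-2}G'(0)\iint(p-a^2)^2=n_1aq(1-2aq)^{n_1-1}(\omega-a).\end{aligned}$$
The coefficient of $\omega-a$ is bounded below by a positive constant. Since $na=\mu$, substituting into (10) proves the lower bound. ∎

## Appendix C. Proof of Theorem 4

Here $q=(1-c)/2$, $R=R(q)$ and $a\le1/5$. Since $g_i-c=2(q-u_i)$, every selection rule satisfies
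$$\Pi_0-EW(S)=EL(S),\qquad L(S)=2\ell(S)+(1-\phi(S))g(S).\tag{11}$$

Let $P^0$ denote conditioning on $0\in V$, an event of probability $(1-qa)^n$. Under $P^0$, the pairs (centre, rank) are i.i.d. and uniform outside $B(0,r)\times[0,q]$. In particular, $E^0g(S_q)=n\Lambda$. If $h(x)$ is an integrable quantity that translates with the map, then
$$E\int_Vh(x)\,dx=L_0\,E^0\frac{h(0)}{n\Lambda}.\tag{12}$$

Two spots at distance at most $2r$ must intersect, and then each contains the other. Thus no ball meets two different spots. For a spot $H$, let $\gamma^-(H)$ be the minimum of $2(u_i-q)$ over users whose balls meet $H$. Let $\gamma^+(H)$ be the minimum over users whose balls contain $H$. An empty minimum is infinite. All these users lie outside $S_q$.

The next lemma is a form of Hall's limit [11] that includes the costs. We prove the version that we need.

**Lemma 8.** *Put $\nu=\mu/(1-qa)$. Under $P^0$, $|V|\to0$ in probability. With probability tending to one, the origin lies in a spot $H$, and*
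$$\Big(\frac{(q\nu)^d|H|}{a},\ \frac{\nu\gamma^-(H)}2,\ \frac{\nu\gamma^+(H)}2\Big)\Rightarrow(\zeta_d,\chi,\chi),$$
*where $\chi$ is a standard exponential variable independent of $\zeta_d$.*

*Proof.* Fix $\delta>0$. If $\|y\|\ge\delta r$, then $|B(y,r)\setminus B(0,r)|\ge c_\delta a$ for some $c_\delta>0$, so $P^0(y\in V)\le e^{-qc_\delta\mu}$. The remaining points have volume at most $\delta^d$. Hence $E^0|V|\to0$.

*Local shape.* Put $h=r/(q\nu)$. Write the centres of members of $S_q$ within distance $4r$ of the origin as $(r+hs)w$, with $\|w\|=1$. The expected number with $s\le K$ is
$$q\nu\big[(1+K/(q\nu))^d-1\big]\to dK.$$
So on bounded ranges of $s$, the pairs $(s,w)$ converge to the Poisson process that defines $Z$. The point $h\xi$ lies outside such a ball exactly when
$$\xi\cdot w<s+\frac{\|\xi-sw\|^2}{2q\nu}.$$
Only balls with $s\le K$ meet $B(0,Kh)$. Therefore
$$h^{-d}|V\cap B(0,Kh)|\Rightarrow\operatorname{vol}(Z\cap B(0,K)).\tag{13}$$

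*Isolation.* Partition the unit sphere into finitely many pieces of positive measure and angular diameter at most $\pi/3$. With limiting probability tending to one as $K\to\infty$, every piece contains the direction of a centre with $s\le K/6$. Suppose this holds. Let $Kh\le t=\|y\|\le r/2$, and take such a centre $z$ from the piece containing $y/t$. Then $hs\le t/6$, and
$$\|y-z\|^2\le t^2+(r+hs)^2-t(r+hs)\le r^2+3rhs-rt/2\le r^2.$$
Thus $y$ is covered.

Next take an $r/8$-net of the shell $r/2\le\|y\|\le3r$, of size depending only on $d$. For a net point $y$, the ball of radius $r/8$ around $y+\frac{3r}{4}\frac{y}{\|y\|}$ is disjoint from $B(0,r)$. With probability at least $1-e^{-q\mu8^{-d}}$ it contains the centre of a member, and that member covers $B(y,r/8)$.

Hence $V\cap B(0,3r)\subseteq B(0,Kh)$, with limiting probability tending to one as $K\to\infty$. Once $Kh\le r/2$, this set is a spot $H$. Since $h^d=a/(\beta_d(q\nu)^d)$, (13) gives the first coordinate.

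*Costs.* On this event, both $\gamma^\pm(H)$ lie between the minima of $2(u_i-q)$ over nonmembers centred in $B(0,r+Kh)$ and in $B(0,r-Kh)$. For either ball, the expected number of nonmembers with $\nu(u_i-q)\le t$ tends to $t$. For the shell between them, it tends to zero. These rare events are disjoint from those used in (13). The joint Poisson limit for i.i.d. users therefore gives a common exponential limit independent of $Z$. ∎

*Proof of Theorem 4.* We have $n\Lambda a=\nu\rho R$, so
$$\frac{\gamma^\pm(H)}{n\Lambda|H|}=\frac{2q^d\nu^{d-2}}{\rho R}\cdot\frac{\nu\gamma^\pm(H)/2}{(q\nu)^d|H|/a}.$$
By Lemma 8, this tends to $0$ if $d=1$, to $\chi/(\alpha\zeta_2)$ if $d=2$, and to $\infty$ if $d\ge3$. Read the ratio as infinite when the origin lies in no spot. Since $E\min(1,\chi/y)=(1-e^{-y})/y$,
$$E^0\min\Big\{1,\frac{\gamma^\pm(H)}{n\Lambda|H|}\Big\}\to\kappa.\tag{14}$$

For any set $S$ and any $\delta>0$,
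$$\#(S\triangle S_q)\le\#\{i:|u_i-q|\le\delta\}+\ell(S)/\delta.$$
Together with Lemma 8 and the law of large numbers, this shows that for any random set $S$,
$$\ell(S)\le n|V|\quad\Longrightarrow\quad g(S)/(n\Lambda)\to1\ \text{ in }P^0\text{-probability}.\tag{15}$$
This ratio is bounded, because $\Lambda$ is bounded away from zero.

**The optimal mechanism.** Let $S$ maximize $W$, with ties broken by user labels. Then $g(S)\ge0$ and $2\ell(S)\le L(S)\le L(S_q)\le n|V|$, so (15) applies. Each spot either stays wholly uncovered or meets the ball of a user in $S\setminus S_q$. Different spots need different users. Hence
$$L(S)\ge\sum_{H\text{ spot}}\min\{\gamma^-(H),\,|H|g(S)\}.$$
Spread each summand uniformly over its spot, and apply (12), (14) and (15). This gives $\liminf(\Pi_0-\Pi_M)/L_0\ge\kappa$.

**The patching scheme.** Let $\hat S$ be its admitted set. Then $2\ell(\hat S)\le n\Lambda|V|\le n|V|$, so (15) applies again. We have $L(\hat S)=\int_Vh$, where $h=\gamma^+(H)/|H|$ on a patched spot $H$ and $h=g(\hat S)$ elsewhere. A spot is patched exactly when $\gamma^+(H)<n\Lambda|H|$. So (12) and (14) give $EL(\hat S)/L_0\to\kappa$.

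To check truthfulness, fix the reports of all users other than $i$. His winning reports form an upper interval of valuations, and all reports with $u_i\le q$ produce the same set. If he can also win a spot $H$, then his ball meets the uncovered region in exactly $H$. Joining in step 1 would remove $H$ and leave all other spots and their winners unchanged.

Thus all his winning reports produce the same coverage, and the payment in step 3 makes truth dominant. The scheme earns $EW(\hat S)$ by Myerson's lemma. This proves the limit for both the scheme and $\Pi_M$.

It remains to treat $\Pi_U,\Pi_D,\Pi_P$. Both $\Pi_D$ and $\Pi_P$ are at least $\Pi_U\ge\Pi_0-L_0$, so we only need lower bounds on their losses.

**Mechanisms without the map.** The optimal $S$ minimizes $2\ell(S)+\rho^{\#S}g(S)$, and $g(S)\ge0$. Put $k=\#(S\triangle S_q)$. Given the ranks, $0\in V$ has probability $\rho^{\#S_q}$. Therefore
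$$\frac{\Pi_0-\Pi_D}{L_0}\ge E^0\frac{\rho^kg(S)}{n\Lambda}.\tag{16}$$
Comparing $S$ with $S_q$ gives
$$2\ell(S)\le\rho^{\#S_q}\big(g(S_q)-\rho^kg(S)\big)\le\rho^{\#S_q}(1+\mu)k.$$
With $P^0$-probability tending to one, $\#S_q\ge qn/2$. In that case $2\ell(S)\le\delta_nk$, where $\delta_n=(1+\mu)e^{-q\mu/2}$. It follows that $k\le2\#\{i:|u_i-q|\le\delta_n\}$, and this bound has mean at most $5n\delta_n$. So $ak\to0$ and $k/n\to0$ in probability, and the right side of (16) tends to one.

**Posted prices with the map.** Fix the map and thresholds $q_i=q+\Delta_i$. Let $U_x=\{i:x\in A_i\}$. The expectation of $2\ell(S)$ over ranks is $\sum_i\Delta_i^2$. So the expected loss (11) is $\int l(x)\,dx$, where
$$l(x)=\frac1{2a}\sum_{i\in U_x}\Delta_i^2+\frac12\sum_i\Delta_i^2+\prod_{i\in U_x}(1-q_i)\sum_{i\notin U_x}R(q_i)\ \ge0.$$
Put $j=\#U_x$ and $l_0(x)=(1-q)^j(n-j)R$.

Suppose that $\mu/4\le j\le2\mu$ and $l(x)\le l_0(x)$. Then $l(x)\le n\delta_n'$, where $\delta_n'=(1-q)^{\mu/4}$. Cauchy–Schwarz gives
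$$\sum_{i\in U_x}|\Delta_i|\le2\mu\sqrt{\delta_n'}=o(1),\qquad \sum_i|\Delta_i|\le n\sqrt{2\delta_n'}=o(n).$$
Since $1-q\ge1/2$ and $n-j\ge3n/5$, the last term of $l(x)$ is at least $(1-o(1))l_0(x)$. Thus $l(x)\ge(1-o(1))l_0(x)$ whenever $\mu/4\le j\le2\mu$, uniformly over maps and prices.

Finally, $El_0(x)=L_0$. Under the law weighted by $l_0(x)$, the count $j$ is binomial with parameters $n-1$ and $a(1-q)/(1-qa)$. Its mean lies between $(n-1)a/2$ and $\mu$, so it falls in $[\mu/4,2\mu]$ with probability tending to one. Hence $\Pi_0-\Pi_P\ge(1-o(1))L_0$. ∎

## Appendix D. Proof of Theorem 6

**Schemes without the map.** By the Glivenko–Cantelli theorem, the largest value of $g(S)/n$ among sets of size $ns$ converges uniformly to $s(1-s)$. For sums of valuations, the limit is $s(1-s/2)$. The limiting profit per user is therefore
$$\max_{s\in[0,1]}s\big[(1-e^{-\mu s})(1-s/j)-(1-\varepsilon)\big],$$
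with $j=1$ for $\Pi_U$ and $\Pi_D$, and $j=2$ for $\Pi_B$.

A positive value requires $s<j\varepsilon$ and $e^{-\mu s}<\varepsilon$, so $\mu>(j\varepsilon)^{-1}\log(1/\varepsilon)$. Conversely, fix $\delta\in(0,1)$. The choice $s=j(1-\delta)\varepsilon$ gives a positive value once $e^{-\mu s}\le\delta\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the claims for $\mu_U,\mu_D,\mu_B$.

**Posted prices with the map.** Clearly $\mu_P\le\mu_U$. Fix a map and thresholds $q_i$, and let $\bar v=\int\prod_{i\in U_x}(1-q_i)\,dx$ be the expected uncovered volume. Conditioning on one user's membership raises mean coverage by at most $a$. So the profit is at most
$$\mu+\sum_iq_i\big[(1-q_i)(1-\bar v)-(1-\varepsilon)\big].$$
Suppose the sum is positive. Then $\bar v<\varepsilon$ and $\sum q_i^2<\varepsilon\sum q_i$. By Cauchy–Schwarz, $\sum q_i<\varepsilon n$ and $\sum q_i^2<\varepsilon^2n$.

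The users with $q_i>1/2$ therefore cover a volume $y\le4\varepsilon^2\mu$. On the rest of the torus, use $1-z\ge e^{-z-z^2}$ for $0\le z\le1/2$ and Jensen's inequality. When $y<1$, this gives
$$\bar v\ge(1-y)\exp\Big(-\frac{\mu(\varepsilon+\varepsilon^2)}{1-y}\Big).$$
If $\mu\le(1-\delta)\varepsilon^{-1}\log(1/\varepsilon)$ with $\delta$ fixed, then $y\to0$ and the right side is at least $\varepsilon^{1-\delta+o(1)}$. For small $\varepsilon$ this contradicts $\bar v<\varepsilon$. So $\Pi_P\le\mu$ at these densities, and $\mu_P\sim\mu_U$.

**The optimal mechanism.** Divide the torus into cubes of side $1/\lceil\sqrt d/r\rceil$. Each has diameter at most $r$ and volume $a'\ge a/K_d$. With $q=\varepsilon/2$, let $S$ consist of $S_q$ and the user of smallest rank in each nonempty cube. Only empty cubes can contain uncovered points.

The smallest rank in a cube, taken as zero if the cube is empty, has mean at most $\int_0^1(1-a't)^n\,dt\le1/(na')$. There are $1/a'$ cubes. By (11) and the inequality $e^{-z}\le z^{-2}$,
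$$\Pi_0-\Pi_M\le\frac{2}{na'^2}+ne^{-na'}\le\frac{3n}{(na')^2}\le\frac{3nK_d^2}{\mu^2}.$$
Since $\Pi_0=n\varepsilon^2/4$, this proves (5), and hence $\mu_M\le4K_d/\varepsilon$.

For the lower bound, suppose $\mu<c/\varepsilon$. If $W(S)>0$ and $s=\#S/n$, then $\mu s\ge\phi(S)>c$ and $g(S)>cns$. The first condition forces $s>c/\mu>\varepsilon$. On this range, $R(s)-cs=s(\varepsilon-s)$ is bounded above by a negative constant. By the uniform convergence above, the probability that any such set has $g(S)>cns$ tends to zero. Since $W\le n$, we get $\Pi_M=o(n)$. Thus $\mu_M\ge(1-\varepsilon)/\varepsilon$. ∎
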